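# The Maximal Correlation Between Rotational and Row-wise Symmetry in Linear Models and Multivariate Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Two groups act on an $n\times p$ data matrix. One consists of the orthogonal transformations that mix the rows and fix a regression subspace $M$. The other transforms each row separately by a compact group $G\subseteq O_p$. For laws invariant under both, we bound the squared maximal correlation between the invariants of the two groups, given their common invariants. When $M=\{0\}$ and $n\ge5$ it is at most $3/(n+2)$ for all $p$ and $G$, and this constant is attained. When $M\neq\{0\}$ it is at most twenty times the largest leverage.

Two consequences hold uniformly in $p$ and $G$. First, whenever these bounds are below one, approximate invariance under both groups implies approximate invariance under the group they generate. For mean-zero models with multiplicity-free $G$, this gives finite de Finetti theorems under approximate symmetry. Second, under an invariant law, we bound the difference between the $p$-values computed from the row-wise group and from the generated group. The bound holds for every function of the least squares estimates and the sample covariance.

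## 1. Introduction

A finite de Finetti theorem turns a judgment of symmetry into an approximate parametric model. For normal models with patterned covariance, Diaconis, Eaton and Lauritzen (1990, Section 5), cited below as DEL, ask for two such judgments about an $n\times p$ matrix $X$. Its law should be invariant under $K=O_n$, acting by left multiplication. It should also be invariant under $S=G^n$, which transforms each row by its own element of a closed group $G\subseteq O_p$. Their proofs then use the closed group $W$ generated by $K$ and $S$.

For exact symmetry, the passage from $K$ and $S$ to $W$ is free. This paper asks what it costs when the symmetries are only approximate. The answer is controlled by the maximal correlation between the invariants of $K$ and those of $S$. We begin with a special case.

**Example 1.1.** Suppose $n$ subjects each give $p\ge3$ measurements, and let $G=\mathcal P_p$ be the group of permutation matrices. The $G$-invariant covariances are the intraclass matrices. A maximal invariant for $K$ is $X'X$, and one for $S$ is the list $o(X)$ of the order statistics of each row. A maximal invariant for $W$ is the pair $\tau(X)$ formed by the trace of $X'X$ and the sum of its entries (Appendix B).

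Write $\|P-Q\|=2\sup_B|P(B)-Q(B)|$. The failure of a law $P$ to be invariant under a compact group $C$ will be measured by

$$\Delta_C(P)=\int_C\|P-cP\|\,dc, \tag{1.1}$$

where $dc$ is Haar probability measure. One could bound $\Delta_W$ by writing elements of $W$ as products of elements of $K$ and $S$. However, $S$ is finite and $\dim W\ge(p-1)^2\dim K$ by (B.1). So almost every element of $W$ needs at least $(p-1)^2$ factors. In spite of this, no dependence on $p$ is needed.

**Theorem 1.1:** *In Example 1.1, let $n\ge5$.*

*(i) Let the rows of $X$ be iid $N(0,\Sigma)$ with $\Sigma$ intraclass and nonsingular. If $f$ is a square integrable function of $X'X$ with $E(f\mid\tau)=0$, then*

$$\operatorname{Var}E(f\mid o(X))\le\frac{3}{n+2}\operatorname{Var}f .$$

*Equality holds for some $f\ne0$.*

*(ii) Let $P$ be any law for $X$, and let $P_k$ be the law of the first $k$ rows. There is a probability $\mu$ on the intraclass covariances such that, for $1\le k\le n-4$,*

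$$\Big\|P_k-\int N(0,I_k\otimes\Sigma)\,\mu(d\Sigma)\Big\|\le 3\{\Delta_K(P)+\Delta_S(P)\}+\frac{4(k+3)}{n-k-3}.$$

The paper is arranged as follows. Section 2 reduces correlation bounds to a second moment inequality. Section 3 proves the bound $3/(n+2)$ for every $G$ when $n\ge5$, and shows that no uniform bound below one exists when $n=2$. Section 4 treats linear models, where the largest leverage takes the place of $1/n$. Approximately invariant laws are the subject of Section 5, and permutation tests of Section 6. Appendix A contains an inequality for spherical harmonics. Appendix B describes the orbits of $W$ in the cases where they are needed.

### 1.1 Historical Notes

Finite de Finetti theorems for orthogonal invariance were developed by Diaconis and Freedman (1987) and by DEL, who introduced the group $W$. The underlying normal approximation for blocks of a random orthogonal matrix was brought to its sharp range by Jiang and Ma (2019) and Stewart (2020). These results concern exact invariance. Approximate exchangeability, an idea of de Finetti, is taken up by Bacallado, Diaconis and Holmes (2015). We know of no earlier quantitative comparison of $K$ and $S$ with $W$ that is uniform in $G$.

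Our methods come from the study of Kac's walk by random plane rotations. Janvresse (2001) found the order of its spectral gap. Maslen (2003) and Carlen, Carvalho and Loss (2003) found the exact value, and Section 4 adapts the induction of the latter paper to an arbitrary design. The counting over triangles and four-element sets in Section 3 follows Caputo (2008). The notation Sq, Adj, Op is from Kaluba, Kielak and Nowak (2021).

The closest recent work is by Baer and Haah (2026). They use triangle counting to prove a dimension-free gap, in all representations, for rotations generated by Pauli matrices; see also Anshu et al. (2026). Their argument uses the fact that two Pauli matrices commute or anticommute. Here $G$ is arbitrary, and we show that the correlation tends to zero with $n$, with the best constant.

The agreement between permutation tests and normal theory goes back to Welch (1937), Pitman (1938) and Hoeffding (1952). Dobriban (2022) studies randomization tests for general groups. The classical comparisons are asymptotic or match a few moments, and are checked for particular statistics. Theorem 6.1 gives one finite-sample bound for all $K$-invariant statistics.

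## 2. The Basic Argument

Fix a closed group $G\subseteq O_p$ and a subspace $M\subseteq\mathbb R^n$ with orthogonal projection $\Pi_M$. Let $K=O_n(M)$ be the group of orthogonal matrices that fix every vector of $M$, acting on $n\times p$ matrices $x$ from the left. An element $s=(g_1,\dots,g_n)$ of $S=G^n$ sends the $i$th row $x_i$, regarded as a vector in $\mathbb R^p$, to $g_ix_i$. Let $W$ be the closed subgroup of $O_{np}$ generated by $K$ and $S$.

In a continuous unitary representation of $W$, the operator $E_C=\int_Cc\,dc$ is the orthogonal projection onto the vectors fixed by the closed subgroup $C$. Define

$$\lambda(M,G)=\sup\|E_KE_S-E_W\|^2=\sup\|E_SE_K-E_W\|^2, \tag{2.1}$$

where the supremum is over all such representations. By the Peter–Weyl theorem, finite-dimensional representations suffice, and they are used in all proofs of upper bounds on $\lambda$.

If $P$ is a $W$-invariant law, then on $L^2(P)$ the operator $E_C$ is conditional expectation given the $C$-orbit. Thus $\sqrt\lambda$ bounds the correlation between a $K$-invariant statistic and an $S$-invariant statistic, once each is centered on the orbits of $W$.

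**Proposition 2.1:** *Let $K$ and $S$ be any closed subgroups that generate a dense subgroup of a compact group $W$. In a finite-dimensional unitary representation, let $L\ge0$ be an operator whose kernel is the space of $K$-fixed vectors. Suppose $0\le c<1$ and*

$$\|E_SLw\|^2\ge(1-c)\|Lw\|^2\quad\text{for all $S$-fixed }w. \tag{2.2}$$

*Then $\|E_KE_S-E_W\|^2\le c$.*

**Proof:** On the $S$-fixed vectors, $E_SL$ is a non-negative operator whose kernel consists of the $W$-fixed vectors. Hence any $S$-fixed $v$ with $E_Wv=0$ can be written as $v=E_SLw$ with $w$ fixed by $S$. Since $LE_K=0$,

$$\|v\|^2=\langle v,Lw\rangle=\langle v-E_Kv,Lw\rangle\le(1-c)^{-1/2}\|v-E_Kv\|\,\|v\|.$$

Therefore $\|E_Kv\|^2\le c\|v\|^2$. The result follows because $E_KE_S-E_W=E_K(E_S-E_W)$. $\square$

To verify (2.2), we build $L$ from rotations that involve few rows. Let $e_1,\dots,e_n$ be the standard basis. For $A\subseteq\{1,\dots,n\}$, let $K_A$ be the subgroup of $K$ that fixes every $e_j$ with $j\notin A$.

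**Proposition 2.2:** *Let $A$ be a random set with $\Pr(i,j\in A)\le\theta$ for all $i\ne j$. Put $L=\mathbb E(1-E_{K_A})$. If $\gamma>0$ and $L\ge\gamma(1-E_K)$ in every representation, then $\lambda(M,G)\le\theta/\gamma$.*

**Proof:** We may assume $\theta<\gamma$. The kernel of $L$ is the space of $K$-fixed vectors, and $L^2\ge\gamma L$. Let $w$ be $S$-fixed. Put $Q_A=1-E_{K_A}$ and

$$F_A(s)=sQ_Aw=sQ_As^{-1}w .$$

The group $K_A$ commutes with transformations of the rows outside $A$, so $F_A$ depends only on $(g_i)_{i\in A}$. Let $F_A=\sum_{B\subseteq A}F_{A,B}$ be its orthogonal Hoeffding decomposition for independent Haar distributed $g_i$, and set $F_{A,B}=0$ if $B\not\subseteq A$.

The group $K_A$ also commutes with $(g,\dots,g)$. Thus $F_A$ is unchanged when all the $g_i$ are multiplied on the right by the same $g$. Its conditional mean given a single $g_i$ is therefore constant, and $F_{A,B}=0$ when $|B|=1$.

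The average of $F_A(s)$ over $A$ is $sLw$, whose mean over $s$ is $E_SLw$. By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\|Lw\|^2-\|E_SLw\|^2&=\sum_{|B|\ge2}\|\mathbb EF_{A,B}\|^2\le\sum_{|B|\ge2}\Pr(B\subseteq A)\,\mathbb E\|F_{A,B}\|^2\\
&\le\theta\,\mathbb E\|Q_Aw\|^2=\theta\langle Lw,w\rangle\le\frac\theta\gamma\|Lw\|^2 .
\end{aligned}
$$

Now apply Proposition 2.1. $\square$

**Remark 2.1:** The Cauchy–Schwarz step is the variance drop inequality of Hoeffding (1948) and Madiman and Barron (2007). The vanishing of the first-order terms is what lets us use the probability that $A$ contains a *pair* of rows.

**Remark 2.2:** Lower bounds come from eigenvectors. Suppose $E_SE_Kv=cv$ with $v\ne0$ and $0<c<1$. Then $v$ is $S$-fixed, $E_Wv=0$ and $\|E_Kv\|^2=c\|v\|^2$. Hence $\lambda\ge c$.

## 3. Models with Mean Zero

In this section $M=\{0\}$, and we write $\lambda_n(G)$ for (2.1). Let $D_p$ be the group of coordinate sign changes and $B_p$ the group of signed permutations.

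**Theorem 3.1:** *Let $G$ be any closed subgroup of $O_p$.*

*(i) If $n\ge5$, then $\lambda_n(G)\le3/(n+2)$. Equality holds if $G$ has an invariant quartic form that is not a polynomial in its invariant quadratic forms. This includes $\mathcal P_p$ for $p\ge3$ and $B_p$ for $p\ge2$.*

*(ii) If $n\ge3$, then $\lambda_n(G)\le4/(n+2)$.*

*(iii) If $n,p\ge2$, then $\lambda_n(D_p)=2/(n+2)$.*

*(iv) The supremum of $\lambda_2(G)$ over all $p$ and $G$ is $1$.*

**Proof of the upper bounds:** We may replace $K$ by $K^\circ=SO_n$, and $W$ by the closed group $W^\circ$ generated by $K^\circ$ and $S$. Indeed, the sign change $\rho$ of the first row commutes with $S$ and normalizes $K^\circ$, so

$$E_KE_S-E_W=\tfrac12(1+\rho)(E_{K^\circ}E_S-E_{W^\circ}).$$

For a pair $a=\{i,j\}$, let $1-Q_a$ be the average over the circle group that rotates rows $i$ and $j$. These circles generate $SO_n$, so $L=\sum_aQ_a$ has the kernel required in Proposition 2.1. Put

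$$Q_a^s=sQ_as^{-1},\qquad h_a=\int_SQ_a^s\,ds,\qquad H=\sum_ah_a .$$

Conjugation by $s$ turns a rotation of rows $i,j$ through the angle $\phi$ into

$$\begin{pmatrix}\cos\phi\;I&-\sin\phi\;g_ig_j^{-1}\\ \sin\phi\;g_jg_i^{-1}&\cos\phi\;I\end{pmatrix}.$$

Hence $Q_a^s$ depends on $s$ only through $g_ig_j^{-1}$. For two distinct pairs these ratios are independent, even if the pairs share an index. Therefore

$$\int_SQ_a^sQ_b^s\,ds=h_ah_b\qquad(a\ne b). \tag{3.1}$$

Summing over ordered $(a,b)$, define

$$\mathrm{Sq}=\sum_ah_a^2,\qquad \mathrm{Adj}=\sum_{|a\cap b|=1}h_ah_b,\qquad \mathrm{Op}=\sum_{a\cap b=\emptyset}h_ah_b .$$

Then $H^2=\mathrm{Sq}+\mathrm{Adj}+\mathrm{Op}$. For $S$-fixed $w$, (3.1) and $(Q_a^s)^2=Q_a^s$ give

$$\|E_SLw\|^2=\langle H^2w,w\rangle,\qquad \|Lw\|^2=\langle(H+\mathrm{Adj}+\mathrm{Op})w,w\rangle. \tag{3.2}$$

Three operator inequalities are needed to compare these expressions.

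*Disjoint pairs.* If $a\cap b=\emptyset$, then $Q_a^s$ and $Q_b^s$ are commuting projections. By (3.1), $\mathrm{Op}\ge0$.

*Three rows.* Let $T$ be the sum of $Q_a^s$ over the three pairs in a given triple. Proposition A.1, applied to $SO_3$ and the coordinate axes, gives $T^2\ge\frac54T$. That is, $\sum_{a\ne b}Q_a^sQ_b^s\ge\frac14T$ within the triple. Integrate over $s$ and sum over triples. A pair lies in $n-2$ triples, and two adjacent pairs lie in exactly one. Thus

$$\mathrm{Adj}\ge\frac{n-2}{4}H. \tag{3.3}$$

*Four rows.* For distinct $i,j,k,l$, put $y_1=h_{ij}+h_{kl}$, $y_2=h_{ik}+h_{jl}$ and $y_3=h_{il}+h_{jk}$. Sum the inequality

$$(y_1-y_2)^2+(y_1-y_3)^2+(y_2-y_3)^2\ge0$$

over all four-element sets. A pair lies in $\binom{n-2}2$ of these sets, two disjoint pairs in one, and two adjacent pairs in $n-3$. For $n\ge4$ this gives

$$\mathrm{Sq}+\frac{2}{(n-2)(n-3)}\mathrm{Op}\ge\frac1{n-2}\mathrm{Adj}. \tag{3.4}$$

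Now use (3.3) to eliminate the linear term $H$:

$$\frac{n+2}{n-1}H^2-(H+\mathrm{Adj}+\mathrm{Op})\ge\frac{n+2}{n-1}\Big[\mathrm{Sq}+\frac3{n+2}\mathrm{Op}-\frac1{n-2}\mathrm{Adj}\Big].$$

For $n\ge5$ we have $3(n-2)(n-3)\ge2(n+2)$, so the bracket is non-negative by (3.4). By (3.2), condition (2.2) holds with $1-c=(n-1)/(n+2)$. This proves the bound in (i).

Next suppose that $h_a^2\ge\beta h_a$ for all $a$, where $0\le\beta\le1$ and $n-2+4\beta>0$. Then (3.3) gives $H^2\ge\frac14(n-2+4\beta)H$, and so

$$H+\mathrm{Adj}+\mathrm{Op}=H^2+H-\mathrm{Sq}\le H^2+(1-\beta)H\le\frac{n+2}{n-2+4\beta}H^2 .$$

Hence $\lambda_n(G)\le4(1-\beta)/(n+2)$. The choice $\beta=0$ proves (ii).

For $G=D_p$, the conjugates of the circle belonging to $a$ generate a torus, with one angle for each column. On the weight space with weight $(m_1,\dots,m_p)$, the operator $h_a$ is the scalar $\Pr(\sum\epsilon_lm_l\ne0)$, where the $\epsilon_l$ are independent random signs. This probability is either $0$ or at least $\frac12$. Taking $\beta=\frac12$ gives the upper bound in (iii). $\square$

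The next three examples complete the proof, by Remark 2.2. In each, $v$ is a function of $x$ that is square integrable for the standard normal law.

**Example 3.1: Quartic invariants.** Under the hypothesis in (i), there is a nonzero $G$-invariant symmetric $4$-tensor $t$ that is orthogonal to every product of two invariant symmetric $2$-tensors. Put $v(x)=\sum_it(x_i,x_i,x_i,x_i)$. The fourth moments of a uniform unit vector give

$$E_Kv(x)=\frac3{n+2}\sum_{i,j}t(x_i,x_i,x_j,x_j).$$

In a term with $i\ne j$, averaging over $S$ replaces $x_i\otimes x_i$ and $x_j\otimes x_j$ by invariant tensors, so the term vanishes. Hence $E_SE_Kv=\frac3{n+2}v$.

For $\mathcal P_p$ with $p\ge3$, a suitable quartic is $(\sum y_l)(\sum y_l^3)$, because the first three power sums are algebraically independent. For $B_p$ with $p\ge2$, take $\sum y_l^4$. Together with Proposition B.1, this also proves Theorem 1.1(i), with equality for $f=E_Kv$.

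**Example 3.2: Sign changes.** Let $y$ and $z$ be the first two columns of $x$. Then

$$E_K\sum_iy_i^2z_i^2=\frac{|y|^2|z|^2+2(y'z)^2}{n+2},\qquad E_S(y'z)^2=\sum_iy_i^2z_i^2 .$$

So $v=\sum_iy_i^2z_i^2-|y|^2|z|^2/n$ satisfies $E_SE_Kv=\frac2{n+2}v$.

**Example 3.3: Two observations.** Let $n=2$, $p=2^r$ and $G=\{\pm1\}^r$. Index the columns by the characters $\chi$ of $G$, and let $g$ act on coordinate $\chi$ by the sign $\chi(g)$. With $\alpha_\chi$ the polar angle of column $\chi$, put

$$f_g=\cos\Big(2\sum_\chi\chi(g)\alpha_\chi\Big),\qquad v=\sum_{g\in G}f_g .$$

The element $(g_1,g_2)\in S$ sends $2\alpha_\chi$ to $2\chi(g_1g_2)\alpha_\chi$ modulo $2\pi$. So $S$ permutes the $f_g$ transitively. For $g\ne1$ we have $\sum_\chi\chi(g)=0$, so $f_g$ is $O_2$-invariant, while $E_Kf_1=0$. Therefore $E_SE_Kv=(1-1/p)v$, which proves (iv).

**Remark 3.1:** We do not know whether the bound $3/(n+2)$ holds for $n=3$ and $n=4$.

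## 4. Linear Models

Now let $M$ have dimension $m$. Put $N=n-m$ and $R=I-\Pi_M$, and let

$$\eta=\max_i(\Pi_M)_{ii}$$

be the largest leverage of the design.

**Theorem 4.1:** *For every $M$, every $p$ and every closed $G\subseteq O_p$,*

$$\lambda(M,G)\le4\eta+\frac{16}{n-m+2}.$$

*In particular, $\lambda(M,G)\le20\eta$ when $M\neq\{0\}$.*

In general, rotations of two rows do not fix $M$. The random set in Proposition 2.2 must therefore be adapted to the design. We use the sequential sampling of Hough, Krishnapur, Peres and Virág (2006), known in regression as reverse volume sampling (Dereziński and Warmuth, 2018).

**Proof:** Put $r=\lfloor\eta N\rfloor+2$. We will show that

$$\lambda(M,G)\le\frac{4(r+2)}{N+2}, \tag{4.1}$$

which implies the first assertion. The second then follows, because $\eta(N+2)\ge m(N+2)/n\ge1$ when $m\ge1$. Inequality (4.1) is trivial if $r>N$, so assume $r\le N$.

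Start with $U_0=M^\perp$. Given $U_t$, of dimension $N-t$ and with projection $R_t$, choose $i_{t+1}=i$ with probability $|R_te_i|^2/(N-t)$. Then set $U_{t+1}=U_t\cap e_{i_{t+1}}^\perp$. Continue until $t=N$, and let

$$A=\{1,\dots,n\}\setminus\{i_1,\dots,i_{N-r}\}.$$

Write $O(U)$ for the group of orthogonal matrices that fix $U^\perp$ pointwise. Then $K=O(U_0)$ and $K_A=O(U_{N-r})$.

We first find $\gamma$. When $i$ is chosen, $O(U_{t+1})$ is the stabilizer of $R_te_i$ in $O(U_t)$. Also $\sum_iR_te_ie_i'R_t=R_t$. So for $d=N-t\ge3$, Proposition A.1 gives

$$\mathbb E\big[1-E_{O(U_{t+1})}\mid U_t\big]\ge\frac{(d-2)(d+2)}{d(d+1)}\big(1-E_{O(U_t)}\big).$$

By iteration, we may take

$$\gamma=\prod_{d=r+1}^N\frac{(d-2)(d+2)}{d(d+1)}=\frac{r(r-1)}{N(N-1)}\cdot\frac{N+2}{r+2}. \tag{4.2}$$

Next we find $\theta$. The vectors $R_{t-1}e_{i_t}$ are the Gram–Schmidt residuals of $Re_{i_1},Re_{i_2},\dots$. Thus the sequence $(i_1,\dots,i_N)$ has probability $\det(R_{i_ai_b})/N!$. In particular, given the set $B=\{i_1,\dots,i_N\}$, all orderings are equally likely. The distribution of the first two draws therefore gives

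$$\Pr(i\in B)=R_{ii},\qquad \Pr(i,j\in B)=R_{ii}R_{jj}-R_{ij}^2\quad(i\ne j).$$

It follows that $\Pr(i\notin B)\le\eta$ and $\Pr(i\notin B,\,j\notin B)\le\eta^2$.

The set $A$ consists of the complement of $B$ and a uniformly chosen subset of $B$ of size $r$. Since $\eta\le(r-1)/N$,

$$\Pr(i,j\in A)\le\eta^2+2\eta\frac rN+\frac{r(r-1)}{N(N-1)}\le\frac{4r(r-1)}{N(N-1)}. \tag{4.3}$$

Proposition 2.2, with (4.2) and (4.3), yields (4.1). $\square$

**Example 4.1: The role of leverage.** Take $p=1$ and $G=\{\pm1\}$, and suppose $0<\eta<1$. Let $W\subseteq O_n$ act on symmetric $n\times n$ matrices by conjugation. Then $E_S$ extracts the diagonal. A $W$-fixed matrix $D$ is diagonal and acts as a scalar $c$ on $M^\perp$, so $DR=cR$. Every $R_{ii}$ is positive, and hence $D=cI$.

For a unit vector $u\in M$, the matrix $uu'$ is $K$-fixed and has norm one. Moreover,

$$\|(E_S-E_W)uu'\|^2=\sum_iu_i^4-\frac1n .$$

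Some such $u$ has a coordinate equal to $\sqrt\eta$, so $\lambda\ge\eta^2-1/n$.

Now consider a one-way layout with at least two cells, each of size $1/\eta\ge2$. Let $u$ and $\tilde u$ be the normalized indicators of two cells. The matrix $uu'-\tilde u\tilde u'$ is $K$-fixed and has trace zero. Its squared norm is $2$, and that of its diagonal is $2\eta$. Hence $\lambda\ge\eta$, so the order in Theorem 4.1 cannot be improved.

Theorem 4.1 and the example give the following criterion.

**Corollary 4.2:** *For a sequence of designs with $n\to\infty$ and $\eta<1$, we have $\sup_{p,G}\lambda(M,G)\to0$ if and only if $\eta\to0$.*

## 5. Approximately Invariant Laws

We return to the defects (1.1). Although $\lambda$ is defined in Hilbert space, it controls variation distance with no loss of a square root.

**Theorem 5.1:** *Suppose $\lambda=\lambda(M,G)<1$. For every probability $P$ on the $n\times p$ matrices,*

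$$\max\{\Delta_K(P),\Delta_S(P)\}\le\Delta_W(P)\le\frac{\Delta_K(P)+\Delta_S(P)}{1-\sqrt\lambda}.$$

*If $P$ is $K$-invariant, then $\Delta_W(P)\le\Delta_S(P)/(1-\lambda)$. In all cases, $P$ is within $\Delta_W(P)$ of the $W$-invariant law $\bar P=\int_WwP\,dw$.*

**Proof:** First let $P$ have a Lebesgue density $f$. Let $u\in L^2(\mathbb R^{np}\times(0,\infty))$ be the indicator of $\{(x,t):t<f(x)\}$, and let $W$ act on the first argument. Then $\|u-cu\|^2=\|P-cP\|$, so

$$\Delta_C(P)=2\|u-E_Cu\|^2 .$$

Put $y=u-E_Wu$. Then $\Delta_W=2\|y\|^2$, and $\Delta_C=2(\|y\|^2-\|E_Cy\|^2)$ for $C=K,S$. This gives the lower bound.

For two orthogonal projections, the norm of the sum is at most one plus the norm of the product. Applied on the kernel of $E_W$, this gives

$$\|E_Ky\|^2+\|E_Sy\|^2\le(1+\sqrt\lambda)\|y\|^2,$$

which is the upper bound. If $P$ is $K$-invariant, then $E_Ky=y$, and so $\|E_Sy\|^2\le\lambda\|y\|^2$.

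For general $P$, let $P^\epsilon$ be its convolution with $N(0,\epsilon I_{np})$. Convolution with this law commutes with $W$ and contracts variation distance. Variation distance is also lower semicontinuous under weak convergence. Hence $\|P^\epsilon-cP^\epsilon\|\to\|P-cP\|$ as $\epsilon\to0$, and the inequalities pass to the limit by dominated convergence. The final assertion follows from convexity. $\square$

For instance, if $M=\{0\}$, $n\ge5$ and $P$ is $O_n$-invariant, then

$$\Delta_S(P)\le\Delta_W(P)\le\frac{n+2}{n-1}\Delta_S(P).$$

A random transformation of the separate rows thus moves $P$ almost as far as a random element of the whole group.

Any finite de Finetti bound for $W$-invariant laws now extends to all laws, at the additional cost given by Theorem 5.1. We state one case. Call $G$ *multiplicity-free* if $\mathbb R^p=V_1\oplus\dots\oplus V_q$, where the $V_\alpha$ are pairwise inequivalent irreducible real representations. Let $\Pi_\alpha$ be the projection onto $V_\alpha$ and $p_\alpha$ its rank. This class includes $\mathcal P_p$ and the groups in Examples 5.1–5.3 of DEL.

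**Theorem 5.2:** *Let $M=\{0\}$ and $n\ge5$, and let $G$ be multiplicity-free. For every law $P$ there is a probability $\mu$ on the $G$-invariant covariances such that, for $1\le k\le n-4$,*

$$\Big\|P_k-\int N(0,I_k\otimes\Sigma)\,\mu(d\Sigma)\Big\|\le\frac{\Delta_K(P)+\Delta_S(P)}{1-\sqrt{3/(n+2)}}+\frac{2q(k+3)}{n-k-3}.$$

**Proof:** By Theorems 3.1 and 5.1, the first term bounds $\|P-\bar P\|$. By Proposition B.1, $\bar P$ is a mixture of laws under which the $X\Pi_\alpha$ are independent and uniform on spheres in $\mathbb R^n\otimes V_\alpha$.

We use the following result of Diaconis and Freedman (1987). For $1\le a\le b-4$, the first $a$ coordinates of a uniform point on the sphere of radius $\sqrt b$ in $\mathbb R^b$ are within $2(a+3)/(b-a-3)$ of iid standard normals in variation distance. With $a=kp_\alpha$ and $b=np_\alpha$, this is at most $2(k+3)/(n-k-3)$. Add these errors over $\alpha$, and let $\mu$ be the law of $\sum_\alpha(np_\alpha)^{-1}|X\Pi_\alpha|^2\Pi_\alpha$. $\square$

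Theorem 1.1(ii) follows by taking $G=\mathcal P_p$, since then $q=2$, and $(1-\sqrt{3/7})^{-1}<3$.

**Remark 5.1:** With two observations, no constant independent of $G$ works in Theorem 5.1. In Example 3.3, let $P$ have density $1+v/p$ with respect to the standard normal law. Then $\Delta_S=0$ and $\Delta_K\le2/p$. The character table of $G$ is nonsingular, so the $f_g$ are iid under the normal law. Hence $\Delta_W\ge\|P-\bar P\|=E|v|/p$, which is of order $p^{-1/2}$.

## 6. Permutation Tests

Let $T$ be a real $K$-invariant statistic. For example, $T$ may be any Borel function of the fitted values $\Pi_MX$ and the residual matrix $X'RX$. Let $\xi$ be uniform on $(0,1)$ and independent of $X$. For $C=S$ or $C=W$, with Haar measure $\nu_C$, the randomized $p$-value is

$$\pi_C(x,\xi)=\nu_C\{c:T(cx)>T(x)\}+\xi\,\nu_C\{c:T(cx)=T(x)\}.$$

For $G=\mathcal P_p$ or $D_p$, $\pi_S$ is the usual permutation or sign-change $p$-value.

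Under the hypotheses of Proposition B.1, $\pi_W$ is the normal theory $p$-value. Indeed, the maximal invariant found there is complete and sufficient for the normal model with independent rows, a common nonsingular $G$-invariant covariance, and a mean matrix with $G$-fixed rows and columns in $M$. So $\pi_W$ is the exact conditional $p$-value for that model. If the law of $T$ is free of the parameters, it is the ordinary $p$-value, by Basu's theorem.

**Theorem 6.1:** *If the law of $X$ is $W$-invariant, then for every $K$-invariant statistic $T$,*

$$E\{\pi_S(X,\xi)-\pi_W(X,\xi)\}^2\le\frac{\lambda(M,G)}6 .$$

**Proof:** For fixed $x$ and Haar distributed $c\in C$, the variable $\pi_C(cx,\xi)$ is uniform on $(0,1)$. Put $f_u(x)=\Pr\{\pi_W(x,\xi)\le u\}$. Then $f_u$ is $K$-invariant, $0\le f_u\le1$ and $E_Wf_u=u$. The function $F_x(u)=E_Sf_u(x)$ is the distribution function of $\pi_W(sx,\xi)$ for Haar distributed $s\in S$. By (2.1),

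$$E\{F_X(u)-u\}^2\le\lambda\,E\{f_u(X)-u\}^2\le\lambda\,u(1-u). \tag{6.1}$$

Fix $x$. Both $\pi_S(sx,\xi)$ and $\pi_W(sx,\xi)$ are non-decreasing functions of $(-T(sx),\xi)$ in the lexicographic order. Their joint law is therefore that of $(U,F_x^{-1}(U))$, with $U$ uniform. Their mean squared difference is

$$\int_0^1\{F_x^{-1}(u)-u\}^2du=\int_0^1\{F_x(u)-u\}^2du .$$

The two integrals agree because each is the integral of $2|u-u'|$ over the region between the graph of $F_x$ and the diagonal. Since $sX$ has the same law as $X$, integrating (6.1) over $u$ completes the proof. $\square$

**Example 6.1: Randomized blocks.** Take $n\ge3$ blocks and $p$ treatments, with $G=\mathcal P_p$ and $M$ spanned by the vector of ones. Then $\eta=1/n$. Under the normal model with intraclass covariance and no treatment effect, the permutation and normal theory $p$-values have mean squared difference at most $10/(3n)$. This holds for the $F$ statistic, the studentized range, and every other function of the treatment means and the sample covariance, for any number of treatments.

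**Example 6.2: Independence of coordinates.** Let $n\ge2$, let the rows be iid $N(0,\Sigma)$ with $\Sigma$ diagonal, and let $T$ be any function of $X'X$. One choice is the largest eigenvalue of the uncentered correlation matrix. Compute $\pi_S$ by giving each entry of $X$ an independent random sign. By Theorem 3.1(iii), its mean squared difference from the exact conditional $p$-value is at most $1/\{3(n+2)\}$, for every $p$.

## Appendix A: An Inequality for Spherical Harmonics

For an orthonormal basis, the following is the induction step of Carlen, Carvalho and Loss (2003). The same constant holds for every tight frame.

**Proposition A.1:** *Let $d\ge3$ and let $C$ be $O_d$ or $SO_d$. Let $u_i\in\mathbb R^d$ be finitely many unit vectors, with weights $w_i>0$ such that $\sum w_iu_iu_i'=I/d$. Let $C_i$ be the stabilizer of $u_i$ in $C$. Then, in every unitary representation of $C$,*

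$$\sum_iw_i(1-E_{C_i})\ge\frac{(d-2)(d+2)}{d(d+1)}(1-E_C).$$

**Proof:** Taking traces gives $\sum w_i=1$. So it suffices to show that, in each nontrivial irreducible representation,

$$\Big\|\sum_iw_iE_{C_i}\Big\|\le\frac{d+4}{d(d+1)}. \tag{A.1}$$

By Frobenius reciprocity, the $E_{C_i}$ vanish unless the representation consists of the spherical harmonics of some degree $\ell\ge1$. In that case $E_{C_i}$ projects onto a unit zonal harmonic $z_i$, and $\langle z_i,z_j\rangle=Z_\ell(t_{ij})$ with $t_{ij}=u_i'u_j$. Laplace's integral (Müller, 1966) states that

$$Z_\ell(t)=E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^\ell,$$

where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

The norm in (A.1) is the largest eigenvalue of the matrix $\big(\sqrt{w_iw_j}\,Z_\ell(t_{ij})\big)$. This matrix is similar to $(w_jZ_\ell(t_{ij}))$, so its eigenvalues can be bounded by absolute row sums. We have

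$$\sum_jw_jt_{ij}^2=1/d. \tag{A.2}$$

For $\ell=1$ the norm is $1/d$. For $\ell=2$, $Z_2(t)=(dt^2-1)/(d-1)$. The constant term contributes a negative semidefinite matrix, so by (A.2) the norm is at most $1/(d-1)$. Both values satisfy (A.1).

For $\ell\ge3$, put $b=E\zeta^4=3/(d^2-1)$. We claim that

$$|Z_\ell(t)|\le t^2+b(1-t^2). \tag{A.3}$$

Given (A.3), the row sums are at most $1/d+b(1-1/d)$, which is the right side of (A.1).

For $\ell\ge4$, the claim follows from convexity:

$$|Z_\ell(t)|\le E\{t^2+(1-t^2)\zeta^2\}^2\le t^2+(1-t^2)E\zeta^4 .$$

For $\ell=3$, $Z_3(t)=t^3-at(1-t^2)$ with $a=3/(d-1)$, and we may assume $0\le t\le1$. Clearly $Z_3(t)\le t^2$. After division by $1+t$, the required bound on $-Z_3(t)$ becomes

$$(1+a)t^2-(a+b)t+b\ge0 .$$

The discriminant is $(a-b)^2-4b=b(d^2b-4)$, which is negative. This proves (A.3). $\square$

## Appendix B: Orbits in the Multiplicity-free Case

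The bounds on $\lambda$ use no description of $W$. The following auxiliary result serves to express them in terms of normal models. For $M=\{0\}$ and $G=D_p$ or $B_p$ it is in Appendix B of DEL.

Let $\Pi_0=\int_Gg\,dg$. For multiplicity-free $G$, this is either zero or one of the $\Pi_\alpha$, of rank one.

**Proposition B.1:** *If $G$ is multiplicity-free, $n\ge2$ and $\eta<\frac12$, then*

$$\tau(x)=\big(\Pi_Mx\Pi_0,\ |x\Pi_1|,\dots,|x\Pi_q|\big)$$

*is a maximal invariant for $W$.*

**Proof:** Both $K$ and $S$ preserve $\tau$. If $\tau(x)=\tau(\tilde x)$, an element of $K$ carries $x\Pi_0$ to $\tilde x\Pi_0$. For nontrivial $V_\alpha$, let $W_\alpha$ be the subgroup of $W$ that acts trivially on the orthogonal complement of $\mathbb R^n\otimes V_\alpha$. It remains to show that $W_\alpha$ is transitive on the unit sphere of $\mathbb R^n\otimes V_\alpha$.

Put $J_{ij}(a)=e_ie_j'\otimes a-e_je_i'\otimes a'$. For $i\ne j$, the matrix $b=R(e_ie_j'-e_je_i')R$ lies in the Lie algebra of $K$, and

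$$b_{ij}=R_{ii}R_{jj}-R_{ij}^2\ge(1-\eta)^2-\eta^2>0 .$$

The Lie algebra of $W$ contains $s(b\otimes I)s^{-1}=\sum_{k<l}b_{kl}J_{kl}(g_kg_l')$. Set $g_i=g$ and $g_j=I$, average over the other $g_k$, and subtract the average over all of $S$. This shows that

$$J_{ij}(g-\Pi_0)\in\operatorname{Lie}(W)\qquad(g\in G,\ i\ne j). \tag{B.1}$$

The isotypic projection $\Pi_\alpha$ lies in the linear span of $G$. Hence $J_{ij}(g\Pi_\alpha)\in\operatorname{Lie}(W_\alpha)$.

Fix a unit vector $y\in V_\alpha$, and consider the tangent space to the $W_\alpha$-orbit at $e_1\otimes y$. The elements $J_{j1}(g\Pi_\alpha)$ show that it contains $e_j\otimes V_\alpha$ for $j>1$. The commutators $[J_{12}(g\Pi_\alpha),J_{12}(\Pi_\alpha)]$ show that it contains every $e_1\otimes(g'-g)y$.

Suppose $z\in V_\alpha$ is orthogonal to all the vectors $(g'-g)y$. Then $\langle gz,hy\rangle=\langle gy,hz\rangle$ for all $g,h\in G$. So the rule $gy\mapsto gz$ extends to a well-defined symmetric operator on $V_\alpha$ that commutes with $G$. By irreducibility this operator is a scalar, and $z$ is a multiple of $y$.

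The orbit is therefore open in the sphere. It is also compact, and the sphere is connected, so the orbit is the whole sphere. $\square$
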